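# The Admissible Range of the Regularization Parameter in Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which data-independent choices of the parameter make a regularized kernel algorithm universally consistent. For the square loss and any continuous universal kernel on a compact domain of dimension at least three, a sequence $\lambda_\ell$ is universally consistent if and only if $\lambda_\ell\to0$ and $\liminf \ell\lambda_\ell>0$. For a convex loss growing like $|t|^p$, the second condition becomes $\liminf\ell\lambda_\ell^{p/2}>0$. This holds for all such kernels if $p\ge2$, and for sufficiently smooth ones if $1\le p<2$. Below the threshold the risk can diverge even on noiseless samples of a continuous function. For each of these kernels we also show that the worst-case sample error of regularized least squares has exact order $(\lambda\ell)^{-1/2}$. The lower bounds come from the smoothing property of the Radon transform, and the restriction on the dimension is sharp.

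## 1. Introduction

A basic requirement on a learning algorithm is that its risk approach the best possible value as the number $\ell$ of examples $(x_i,y_i)$ grows, whatever their distribution. For nearest neighbor rules the choices of the parameter having this property are classical [9]. We study the same question for the algorithms that minimize

$$\frac1\ell\sum_{i=1}^\ell V(y_i-f(x_i))+\lambda\|f\|^2\tag{1}$$

over a reproducing kernel Hilbert space. The loss $V(t)=t^2$ gives the regularized least-squares algorithm.

For that algorithm De Vito, Caponnetto and Rosasco [6] bounded the sample error by a quantity of order $\lambda^{-3/2}\ell^{-1/2}$, in which the kernel enters only through its supremum. Consistency follows when $\lambda\to0$ and $\ell\lambda^3\to\infty$. They closed by asking about other losses, and by suggesting that the structure of the hypothesis space should yield better results.

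For the square loss, leave-one-out bounds relax the requirement to $\ell\lambda\to\infty$ [21], and reach parameters of order $1/\ell$ [20]. For losses of order $p$, Christmann and Steinwart [5], who allow unbounded outputs, require $\ell\lambda^{\max\{2p,p^2\}}\to\infty$. The structure of the hypothesis space does improve the rates for regular targets [4], but the distribution-free analysis of [12] still stops at $\lambda=1/\ell$. Smaller parameters have been reached by clipping the estimator [18] or by restricting the input distribution [8].

In the negative direction, the lower bounds of [16] and [20] use rare inputs of high leverage, with feature vectors chosen freely for each $\ell$. The results of [3] and [14] concern the interpolation of noisy data in Sobolev spaces. None of these gives a necessary and sufficient condition for a fixed kernel.

Our main result, Theorem 4.1, is that the exact condition for universal consistency is

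$$\lambda_\ell\to0\qquad\text{and}\qquad\liminf_{\ell\to\infty}\ \ell\lambda_\ell^{p/2}>0.\tag{2}$$

For $p\ge2$ this holds for *every* continuous universal kernel in dimension at least three. For the Gaussian kernel it holds in every dimension and for every $p\ge1$. Thus Gaussian least squares can be regularized down to $\lambda\asymp\ell^{-1}$, and Gaussian quantile regression down to $\lambda\asymp\ell^{-2}$, and in neither case further.

Section 2 describes the setting. Section 3 constructs the configurations on which every kernel behaves badly, and uses them to find the order of the sample error. Section 4 proves that (2) is necessary and sufficient. Appendix A shows that some kernels do better in dimensions one and two.

## 2. Learning Theory and Admissible Choices

### 2.1. Learning Theory

The input space $X$ is a compact metric space and the output space is $Y=[-1,1]$. A training set $D$ consists of $\ell$ independent examples drawn from a probability measure $\rho$ on $X\times Y$, whose marginal on $X$ is $\nu$.

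The hypothesis space $\mathcal H$ has a continuous kernel $K$. We always assume that $K$ is *universal*, that is, that $\mathcal H$ is dense in $\mathcal C(X)$.

A *loss of order $p\ge1$* is a convex function $V:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$ and for which $V(t)/|t|^p$ lies between two positive constants when $|t|\ge1$. The square and expectile losses have order two. The absolute, pinball and Huber losses have order one. We write

$$I[f]=\int V(y-f(x))\,d\rho,\qquad I^D_{\rm emp}[f]=\frac1\ell\sum_{i=1}^\ell V(y_i-f(x_i)),\qquad I_{\mathcal H}=\inf_{f\in\mathcal H}I[f].$$

By universality, $I_{\mathcal H}$ is also the infimum over $\mathcal C(X)$. The minimizer of (1) is denoted by $f_D^\lambda$. Comparison with $f=0$ gives

$$\lambda\|f_D^\lambda\|^2\le\max\{V(1),V(-1)\}.\tag{3}$$

### 2.2. Model Selection Rules and Consistency

A *rule* is a sequence $(\lambda_\ell)$ of positive numbers.

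**Definition 2.1.** *A rule is universally consistent if $I[f_D^{\lambda_\ell}]\to I_{\mathcal H}$ in probability for every $\rho$.*

The definition in [6] asks for convergence uniformly in $\rho$. No algorithm achieves that over so rich a class of targets (see [9, Chapter 3]), so we use the customary form.

### 2.3. Data Dependency

As pointed out in [6], a bound proved for each fixed $\lambda$ need not survive a choice of $\lambda$ made from the data. Our negative result holds simultaneously for all parameters below $\lambda_\ell$, so it covers every data-dependent choice among them. For smooth kernels the positive result is uniform as well (Remark 4.1).

## 3. The Sample Error of the Regularized Least-Squares Algorithm

### 3.1. Notations

The norm and scalar product of $\mathcal H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the norm of $L^2(X,\nu)$ is $\|\cdot\|_\nu$. We put $K_x=K(\cdot,x)$ and $\kappa=\sup_x\|K_x\|$. The set $\{K_x\}$ is compact and spans a dense subspace of $\mathcal H$. The empirical measure of the inputs is $\nu_D$. Clipping to $[-M,M]$ is denoted by $\pi_M$, and $\pi=\pi_1$. Constants $C$ may change from line to line.

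We use universality in the following form.

**(U)** *If $\phi\in\mathcal C(X)$, $F\subset X$ is finite and $\varepsilon>0$, some $g\in\mathcal H$ satisfies $g=\phi$ on $F$ and $\|g-\phi\|_\infty\le\varepsilon$.*

Indeed, $\mathcal H|_F$ is dense in $\mathbb R^F$, hence equal to it. A good approximation of $\phi$ can therefore be corrected on $F$ by a small combination of finitely many fixed functions.

For the square loss we follow [6], writing $f^\lambda$ for the minimizer of $I[f]+\lambda\|f\|^2$ and $\mathcal R[f]=\sqrt{I[f]-I_{\mathcal H}}$. The latter is the distance in $L^2(X,\nu)$ from $f$ to the regression function. The *sample error* is $|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|$.

### 3.2. Main Results

All our lower bounds rest on one notion.

**Definition 3.1.** *A function $u\in\mathcal H$ carries a double layer if, for all small $h>0$, there are probability measures $\mu_h$ on $\{h/4\le|u|\le h\}$ such that*

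$$w_h=h^{-2}\int u(x)K_x\,d\mu_h(x)\tag{4}$$

*converges in $\mathcal H$ to some $w$ as $h\to0$. The kernel has double layers if, for every finite $F\subset X$, some $u$ vanishing on $F$ carries one.*

We may and do take each $\mu_h$ finitely supported, since a fine discretization changes $w_h$ by less than $h$. The reproducing property gives

$$h\langle f,w_h\rangle=\int\frac uh\,f\,d\mu_h,\qquad\langle u,w_h\rangle\ge\frac1{16}.\tag{5}$$

By (5), a function that fits the bounded outputs $u/h$ on the layer has a component of size $1/h$ along a *fixed* vector $w$. If its norm is $O(1/h)$, it must take values of size $1/h$ on a fixed finite set.

**Theorem 3.1.** *A continuous universal kernel has double layers in each of the following cases:*

1. *$X$ contains a homeomorphic copy of $[-1,1]^3$;*
2. *$t\mapsto K_{x(t)}$ is Lipschitz along some simple arc $x(t)$ in $X$;*
3. *$X=[0,1]^d$ and $\mathcal H=H^s(X)$, with an equivalent norm, where $s>\max\{d/2,3/2\}$.*

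The first case requires no smoothness or invariance of the kernel. The second contains all twice continuously differentiable universal kernels on a cube of any dimension.

**Theorem 3.2.** *Let $V(t)=t^2$ and let $K$ have double layers. There is a constant $C_K$ such that, whenever $C_K/\ell\le\lambda\le1/C_K$:*

1. *for every $\rho$, $\ E(\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda])^2\le17\kappa^2/(\lambda\ell)$;*
2. *for some $\rho$, with probability at least $1/4$,*
$$|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\ge\frac1{C_K\sqrt{\lambda\ell}}.$$

*Both statements also hold with $\pi f_D^\lambda$ and $\pi f^\lambda$ in place of $f_D^\lambda$ and $f^\lambda$.*

Upper bounds of this order are known [17], [21]. The second statement shows that knowing the kernel, even when it is analytic, can improve a distribution-free bound on the sample error only by a constant factor. This is compatible with capacity-dependent risk bounds, which absorb the fluctuation into a multiple of the approximation error.

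### 3.3. Proofs

The vector $w$ will be a derivative across a level set of $u$. Such derivatives underlie the counterexamples of Schwartz and Malliavin to spectral synthesis [15, Chapter 7]. Here differentiability comes from the classical fact that the Radon transform in $\mathbb R^3$ gains one derivative [13], applied to a function with values in $\mathcal H$.

*Proof of Theorem 3.1.* Fix a finite set $F$.

*Case 1.* Choose a smaller cube $Q\subset X\setminus F$ and identify it with $[-1,1]^3$. By Tietze's theorem and (U), there are $u_0,\dots,u_3\in\mathcal H$, vanishing on $F$, such that on $Q$

$$\tfrac12\le u_0\le1,\qquad|\Phi(x)-x|_\infty\le\tfrac12,\qquad\text{where }\Phi=(u_1,u_2,u_3)/u_0.$$

Let $J=[-\frac12,\frac12]^3$. For $z\in J$, the map $x\mapsto z+x-\Phi(x)$ sends $Q$ into itself. Brouwer's theorem thus gives $J\subset\Phi(Q)$. Let $\sigma(z)$ be the lexicographically first preimage of $z$. The map $\sigma:J\to Q$ is Borel.

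Put $G(z)=u_0(\sigma(z))K_{\sigma(z)}$ on $J$ and $G=0$ elsewhere. This is a bounded, compactly supported function with values in the separable space $\mathcal H$. For a unit vector $\omega$, let $R_\omega(b)$ be the integral of $G$ over the plane $\omega\cdot z=b$. Then $\widehat{R_\omega}(t)=\widehat G(t\omega)$. Polar coordinates and Plancherel's theorem give

$$\int_{S^2}\int_{\mathbb R}t^2\|\widehat{R_\omega}(t)\|^2\,dt\,d\omega=2\int_{\mathbb R^3}\|\widehat G(\xi)\|^2\,d\xi<\infty.$$

Hence $R_\omega\in H^1(\mathbb R;\mathcal H)$ for some $\omega$, which we fix. It agrees almost everywhere with an absolutely continuous function $R$, and $R$ is differentiable almost everywhere.

Let $\alpha(b)$ be the area of $J\cap\{\omega\cdot z=b\}$, which is positive for $|b|<\frac12$. Choose such a $b$ that is a Lebesgue point of $\alpha$ and a point of differentiability of $R$. Set

$$u=\omega\cdot(u_1,u_2,u_3)-bu_0.$$

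Then $u=0$ on $F$ and $u(\sigma(z))=u_0(\sigma(z))(\omega\cdot z-b)$.

Let $J_h=\{z\in J:h/2\le|\omega\cdot z-b|\le h\}$, and let $\mu_h$ be the image under $\sigma$ of the uniform distribution on $J_h$. It is concentrated on $\{h/4\le|u|\le h\}$. We have $|J_h|=h\alpha(b)+o(h)$ and

$$|J_h|\int u(x)K_x\,d\mu_h=\int_{h/2\le|t|\le h}t\,R(b+t)\,dt=\tfrac7{12}h^3R'(b)+o(h^3).\tag{6}$$

Thus $w_h\to7R'(b)/(12\alpha(b))$.

*Case 2.* Pass to a subarc avoiding $F$. Choose $u_0,u_1\in\mathcal H$ vanishing on $F$, with $u_0$ positive and $u_1/u_0$ nonconstant on the arc. Lipschitz maps into a Hilbert space are differentiable almost everywhere. So there is an interior point $b$ at which $K_{x(t)}$ is differentiable and $(u_1/u_0)(x(t))$ has nonzero derivative.

A suitable combination $u$ of $u_0$ and $u_1$ then satisfies $u(x(b+t))=t/2+o(t)$. Let $\mu_h$ be the probability measure on the two points $x(b\pm h)$ for which $\int u\,d\mu_h=0$. Its weights tend to $\frac12$. We may replace $K_x$ by $K_x-K_{x(b)}$ in (4), and so $w_h\to\frac12\frac d{dt}K_{x(t)}|_{t=b}$.

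*Case 3.* The previous cases cover $d\ne2$. For $d=2$, take a closed square $J_1\times J_2$ avoiding $F$ and put $R(t)=\int_{J_2}K_{(t,t')}\,dt'$. The function $\langle f,R(\cdot)\rangle$ has norm at most $C\|f\|$ in $H^s(J_1)$, which embeds in $\mathcal C^1(J_1)$. Hence $R$ is Lipschitz, and differentiable at some interior point $b$. Take a smooth $u$ that vanishes on $F$ and equals $t-b$ on the square. With $\mu_h$ uniform on $\{h/2\le|t-b|\le h\}\times J_2$, the computation (6) applies. □

The next lemma is a standard stability estimate; compare [2] and [21]. We state it for a general loss, for use in Section 4.

**Lemma 3.1.** *Let $D'$ be $D$ with one more example $(x,y)$, and let $f'=f_{D'}^{\lambda'}$, where $\lambda'=\ell\lambda/(\ell+1)$. For some subgradient $v$ of $V$ at $y-f'(x)$,*

$$\|f'-f_D^\lambda\|\le\frac{\kappa|v|}{2\ell\lambda}.$$

*Proof.* Let $\Psi(f)=\ell I^D_{\rm emp}[f]+\ell\lambda\|f\|^2$. The optimality conditions are $0\in\partial\Psi(f_D^\lambda)$ and $vK_x\in\partial\Psi(f')$ for some such $v$. Strong convexity gives $2\ell\lambda\|f'-f_D^\lambda\|^2\le\langle vK_x,f'-f_D^\lambda\rangle$. □

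*Proof of Theorem 3.2. Upper bound.* Define

$$\mathcal E=I[f_D^\lambda]-I[f^\lambda]+\lambda\|f_D^\lambda\|^2-\lambda\|f^\lambda\|^2=\|f_D^\lambda-f^\lambda\|_\nu^2+\lambda\|f_D^\lambda-f^\lambda\|^2.\tag{7}$$

The sample error, clipped or not, is at most $\sqrt{\mathcal E}$. We may assume that $\vartheta=\kappa^2/(\lambda\ell)$ lies in $[1/\ell,1]$.

Apply Lemma 3.1 to an independent example and put $e=y-f'(x)$. Then

$$|y-f_D^\lambda(x)|\le(1+\vartheta)|e|,\qquad\sqrt\lambda\|f_D^\lambda\|\le\sqrt\lambda\|f'\|+\vartheta|e|.$$

Hence $(y-f_D^\lambda(x))^2+\lambda\|f_D^\lambda\|^2\le(1+2\vartheta)^2(e^2+\lambda\|f'\|^2)$. By symmetry $Ee^2=EI^{D'}_{\rm emp}[f']$, and comparing $f'$ with $f^\lambda$ gives

$$E(e^2+\lambda\|f'\|^2)\le(1+1/\ell)\big(I[f^\lambda]+\lambda\|f^\lambda\|^2\big).$$

The last factor is at most $1$. Therefore $E\mathcal E\le(1+2\vartheta)^2(1+\vartheta)-1\le17\vartheta$.

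*Lower bound.* We add to a double layer a few points of mass comparable to $\lambda$. The solution $f^\lambda$ depends strongly on this mass, which the sample determines only approximately.

Take a double layer and set $h=16\|u\|\sqrt\lambda$. Put $\beta=(1024\|u\|\|w\|)^{-1}$, which is at most $1/64$ by (5). Choose $\tilde w=\sum_{j=1}^ma_jK_{z_j}$, and then $\tau_1\ge1$, so that

$$16\|u\|\Big(\|w-\tilde w\|+\frac{\sqrt m}{\tau_1}\sum_j|a_j|\Big)<\frac{\beta^2}2.$$

Take $\lambda$ small enough that this also holds with $w_h$ in place of $w$, that $\|w_h\|\le2\|w\|$, and that $64\tau_1^2\lambda\le\beta^2$.

Let $\rho_0$ be the law of $(x,u(x)/h)$ with $x\sim\mu_h$, and let $\rho_*$ be uniform on the points $(z_j,0)$. For $0\le\tau\le\tau_1$ put

$$\rho_\tau=(1-\tau^2\lambda)\rho_0+\tau^2\lambda\rho_*.$$

Denote its marginal, risk and regularized minimizer by $\nu_\tau$, $I_\tau$ and $g_\tau$. The normal equation and (5) give

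$$b_\tau:=\|g_\tau\|_{\nu_\tau}^2+\lambda\|g_\tau\|^2=(1-\tau^2\lambda)\,h\langle g_\tau,w_h\rangle.\tag{8}$$

Moreover $I_\tau[g_\tau]+\lambda\|g_\tau\|^2=\int y^2d\rho_\tau-b_\tau$, so that $b_\tau\le1$.

At $\tau=0$, comparison with $u/h$ gives $I_0[g_0]+\lambda\|g_0\|^2\le1/256$. Since $\int y^2d\rho_0\ge1/16$, we get $b_0\ge1/32$. Then (8) yields $\lambda\|g_0\|^2\ge\beta^2$.

At $\tau=\tau_1$, the bound $b_\tau\le1$ gives $\sqrt\lambda\|g_\tau\|\le1$ and $\sqrt\lambda|g_\tau(z_j)|\le\sqrt m/\tau_1$. Writing $w_h=(w_h-\tilde w)+\tilde w$ in (8), we get $b_{\tau_1}\le\beta^2/2$. In particular

$$\lambda\|g_{\tau_1}\|^2\le\beta^2/2,\qquad I_{\tau_1}[\pi g_{\tau_1}]\ge(32^{-1/2}-\beta)^2\ge1/64.$$

Let $\varphi(\tau)=\lambda\|g_\tau\|^2$ in the unclipped case and $\varphi(\tau)=I_\tau[\pi g_\tau]$ in the clipped case. In both cases $|\varphi(\tau_1)-\varphi(0)|\ge\beta^2/2$. Divide $[0,\tau_1]$ into $n=\lceil5\tau_1\sqrt{\lambda\ell}\rceil$ equal steps. Two consecutive points $\tau,\tau'$ satisfy $|\varphi(\tau)-\varphi(\tau')|\ge4\zeta$, where $\zeta=\beta^2/(8n)$.

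We now use Le Cam's two-point method [19]. The squared Hellinger distance between the Bernoulli laws with parameters $\tau^2\lambda$ and $\tau'^2\lambda$ is at most $2\lambda(\tau-\tau')^2$. So the total variation distance between the two laws of $D$ is at most $\sqrt{2\lambda\ell}\,|\tau-\tau'|<0.3$. Consequently, for any statistic $W(D)$ there is $\bar\tau\in\{\tau,\tau'\}$ such that, under $\rho_{\bar\tau}$,

$$\operatorname{Prob}\{|W-\varphi(\bar\tau)|\ge2\zeta\}\ge0.35.$$

In the unclipped case take $W=\lambda\|f_D^\lambda\|^2$. Since $\zeta$ has order $(\lambda\ell)^{-1/2}$, the upper bound gives $\operatorname{Prob}\{\mathcal E>\zeta\}\le0.1$ when $\lambda\ell$ is large. By (7), the risks of $f_D^\lambda$ and $g_{\bar\tau}$ then differ by at least $\zeta$ with probability at least $1/4$.

In the clipped case take $W=I_\tau[\pi f_D^\lambda]$. It differs from $I_{\tau'}[\pi f_D^\lambda]$ by at most $4\lambda|\tau^2-\tau'^2|\le\zeta$. The same conclusion follows for the clipped functions.

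Finally, if the sample error is $\delta$, the risks differ by at most $\delta(\delta+2)$, because $\mathcal R[\pi f^\lambda]\le\mathcal R[f^\lambda]\le1$. Hence $\delta\ge\zeta/3$ on the event just found. □

## 4. The Admissible Range of the Parameter

We return to a loss of order $p$. Let $N(\gamma)$ be the covering number of the unit ball of $\mathcal H$ at radius $\gamma$ in the uniform norm. For $p<2$ we need the condition

$$\log N(\gamma)\le C\gamma^{-q}\quad(\gamma>0)\qquad\text{for some }0<q<p.\tag{9}$$

It holds for $H^s([0,1]^d)$ with $q=d/s$ when $d/s<p$ [7], and hence for infinitely differentiable kernels on a cube and every $p$.

**Theorem 4.1.** *Let $K$ have double layers, as every continuous universal kernel does when $X$ contains a three-dimensional cube. Let $V$ be a loss of order $p$, and assume (9) if $p<2$. A rule $(\lambda_\ell)$ is universally consistent if and only if*

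$$\lambda_\ell\to0\qquad\text{and}\qquad\liminf_{\ell\to\infty}\ \ell\lambda_\ell^{p/2}>0.$$

For the square loss, the scaling $\lambda_\ell=c/\ell$ of Gaussian process regression therefore lies exactly on the boundary. Below the boundary the failure does not require noise.

**Theorem 4.2.** *Under the same assumptions, suppose that $\liminf\ell\lambda_\ell^{p/2}=0$. There are a probability measure $\nu$, a continuous $\phi:X\to[-1,1]$ and a subsequence of sample sizes along which, for $x\sim\nu$ and $y=\phi(x)$,*

$$\inf_{0<\lambda\le\lambda_\ell}I[f_D^\lambda]\to\infty\quad\text{in probability},$$

*although $I_{\mathcal H}=0$.*

We use four elementary consequences of the convexity and growth of $V$. Here $|y|\le1\le M$.

- **(V1)** $V(y-t)\ge V(y-\pi_Mt)+V(\pi_Mt-t)$.
- **(V2)** $C^{-1}|t|^p\le V(y-t)\le C|t|^p$ for $|t|>2$.
- **(V3)** Every subgradient at $t$ has modulus at most $C(1+|t|)^{p-1}$.
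- **(V4)** For each $\delta>0$ there is $C_\delta$ with $|t|\le\delta+C_\delta V(t)$ for all $t$.

### 4.1. Two Uniform Estimates

The first lemma controls the clipped risk.

**Lemma 4.1.** *Suppose that $r_\ell=O(\sqrt\ell)$, or that (9) holds and $r_\ell^q=o(\ell)$. For fixed $M\ge1$ let*

$$\Delta_\ell=\sup_{\|f\|\le r_\ell}\big|I[\pi_Mf]-I^D_{\rm emp}[\pi_Mf]\big|.$$

*Then $\sup_\rho E\Delta_\ell\to0$.*

*Proof.* The functions $t\mapsto V(y-\pi_Mt)$ are uniformly bounded and Lipschitz. Fix $\gamma>0$. It suffices to prove that $E\Delta_\ell\le C\gamma+o(1)$ uniformly in $\rho$, with $C$ independent of $\gamma$.

In the second case the ball has a uniform $\gamma$-net of cardinality $e^{o(\ell)}$, and Hoeffding's inequality gives the claim.

In the first case, compactness provides an orthogonal projection $P$ of finite rank with $\sup_x\|(1-P)K_x\|\le\gamma$. The ball of radius $r_\ell$ in the range of $P$ has a uniform $\gamma$-net $\mathcal G$ with $\log|\mathcal G|=O(\log\ell)$. For $g\in\mathcal G$, let $\Delta(g)$ be the same supremum taken over $f=g+g'$ with $Pg'=0$ and $\|g'\|\le r_\ell$. Symmetrization and contraction [11] give

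$$E\Delta(g)\le C(1+\gamma r_\ell)/\sqrt\ell.$$

Changing one example changes $\Delta(g)$ by at most $C/\ell$. McDiarmid's inequality therefore gives

$$E\max_g\Delta(g)\le\max_gE\Delta(g)+O\big(\sqrt{\log\ell/\ell}\big).$$

Since $\Delta_\ell\le\max_g\Delta(g)+C\gamma$, the claim follows. □

The second lemma controls what clipping removes. Its one-sided use of level sets follows the small-ball method [10].

**Lemma 4.2.** *Assume (9) and let $0<\eta<1$. With probability at least $1-\eta$, for all $f\in\mathcal H$ and all nonempty Borel sets $L$,*

$$\int_{L\cap\{|f|>16\}}|f|^p\,d\nu\le4^{p+1}\int_{\{|f|>2\}}|f|^p\,d\nu_D+\frac{C_\eta}\ell\|f\|^q\sup_L|f|^{p-q},\tag{10}$$

*where $C_\eta$ does not depend on $\nu$ or $\ell$.*

*Proof.* For a Borel set $B$ we have $Ee^{-\ell\nu_D(B)}\le e^{-\ell\nu(B)/2}$. Hence $\nu(B)\le2\nu_D(B)+2a/\ell$ with probability at least $1-e^{-a}$.

For $j\ge0$ let $t_j=2^{-j}\kappa$, and let $\mathcal G_j$ be a minimal uniform $t_j/4$-net of the unit ball. Apply the inequality to all sets $B_{j,g}=\{|g|>3t_j/4\}$, $g\in\mathcal G_j$, with

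$$a=\log(2^{j+1}|\mathcal G_j|/\eta)\le C_\eta t_j^{-q}.$$

All these inequalities hold together with probability at least $1-\eta$.

If $\|f\|=1$ and $0<t\le\kappa$, choose $j$ with $t/2<t_j\le t$ and $g\in\mathcal G_j$ within $t_j/4$ of $f$. Then $\{|f|>t\}\subset B_{j,g}\subset\{|f|>t/4\}$. For $t>\kappa$ the first set is empty. By homogeneity, for all $f$ and $t>0$,

$$\nu\{|f|>t\}\le2\nu_D\{|f|>t/4\}+C_\eta\|f\|^qt^{-q}/\ell.$$

The left side of (10) is at most $2\int_L(|f|^p-8^p)_+\,d\nu$. Integrating the last inequality against $2pt^{p-1}dt$ over $8<t<\sup_L|f|$ gives (10). □

### 4.2. Consistency

*Proof of sufficiency in Theorem 4.1.* Write $\lambda=\lambda_\ell$ and $f_D=f_D^\lambda$. By (2) and (3), $\|f_D\|\le r_\ell=O(\ell^{1/p})$, so Lemma 4.1 applies. For $M\ge1$ and $g\in\mathcal H$, minimality gives

$$\begin{aligned}\big(I[\pi_Mf_D]-I_{\mathcal H}\big)&+\big(I^D_{\rm emp}[f_D]-I^D_{\rm emp}[\pi_Mf_D]\big)+\lambda\|f_D\|^2\\&\le\Delta_\ell+I^D_{\rm emp}[g]+\lambda\|g\|^2-I_{\mathcal H}.\end{aligned}\tag{11}$$

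The three terms on the left are nonnegative. The mean of the right side tends to $I[g]-I_{\mathcal H}$, which can be made arbitrarily small. So each of the three terms tends to zero in mean. Taking $M=1$ and using (V1) and (V2), we obtain

$$E\int_{\{|f_D|>2\}}|f_D|^p\,d\nu_D\to0.\tag{12}$$

For $M\ge2$, (V2) gives

$$I[f_D]\le I[\pi_Mf_D]+C\int_{\{|f_D|>M\}}|f_D|^p\,d\nu.$$

It remains to show that the last integral tends to zero in probability for some $M$.

If (9) holds, take $M=16$ and apply (10) with $L=X$. The first term on its right tends to zero by (12). The second is at most $C_\eta(\lambda\|f_D\|^2)^{p/2}/(\ell\lambda^{p/2})$, which tends to zero in probability by (2) and (11).

If $p\ge2$, add an independent example $(x,y)$ and take $f'$ as in Lemma 3.1. By (3), $1+|f'(x)|\le C\lambda^{-1/2}$. Hence (V3) gives

$$|f_D(x)-f'(x)|\le\frac{C(1+|f'(x)|)^{p-1}}{\ell\lambda}\le\frac{C(1+|f'(x)|)}{\ell\lambda^{p/2}}.$$

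By (2), there is $C_1\ge1$ with $|f_D(x)|\le C_1(1+|f'(x)|)$. For $M=3C_1$ it follows that

$$E\int_{\{|f_D|>M\}}|f_D|^p\,d\nu\le C\,E\big[|f'(x)|^p\mathbf 1_{\{|f'(x)|>2\}}\big].$$

By symmetry, the expectation on the right is the quantity in (12) for the sample $D'$ and the parameter $\lambda'$. These parameters also satisfy (2), so it tends to zero. □

**Remark 4.1.** This proof does not use double layers. Under (9) it applies unchanged to any data-dependent parameter in $[c\ell^{-2/p},\bar\lambda_\ell]$, where $c>0$ and $\bar\lambda_\ell\to0$.

### 4.3. Divergence

The counterexample is a limit of small perturbations, each of which ruins one sample size. Let $\mathcal L$ be an infinite set of integers along which $\ell\lambda_\ell^{p/2}\to0$.

**Lemma 4.3.** *Let $\nu^0$ be a probability measure with finite support $F$. Let $A>0$, $0<\varepsilon<1/3$ and $\phi^0\in\mathcal C(X)$, with $\|\phi^0\|_\infty+2\varepsilon\le1$. For all large $\ell\in\mathcal L$ there are a finitely supported probability measure $\nu$ and $\phi\in\mathcal C(X)$ such that:*

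1. *$\nu\ge(1-3\varepsilon)\nu^0$, $\ \phi=\phi^0$ on $F$, and $\|\phi-\phi^0\|_\infty\le2\varepsilon$;*
2. *for $\ell$ examples with $x\sim\nu$ and $y=\phi(x)$, with probability at least $1-3\varepsilon$,*
$$\int|f_D^\lambda|^p\,d\nu>A\qquad\text{for all }0<\lambda\le\lambda_\ell.$$

*Proof. Construction.* Take a double layer with $u=0$ on $F$. Choose $\tilde w=\sum_{j=1}^ma_jK_{z_j}$ with $\|w-\tilde w\|\le1/(128\|u\|)$. Put $a=\sum_j|a_j|$, which is positive by (5). Fix $\theta>0$ so small that

$$\frac\varepsilon m\Big(\frac\varepsilon{64a\theta}\Big)^p>A.$$

By (U), choose $g_0\in\mathcal H$ equal to $\phi^0$ on $F$ and uniformly within $\varepsilon$ of $\phi^0$. None of these choices depends on $\ell$.

Now put

$$h=\theta\ell^{-1/p},\qquad L=\operatorname{supp}\mu_h,\qquad g=g_0+\frac{\varepsilon u}h,\qquad\phi=\phi^0+\pi_{2\varepsilon}(g-\phi^0).$$

Then $\phi=g$ on $F\cup L$.

By compactness, $X$ can be partitioned into at most $\sqrt\ell$ cells whose diameters for the distance $\|K_x-K_{x'}\|$ are at most $\gamma_\ell\to0$. Select one point of $L$ in each cell that meets $L$, and let $\nu'$ be uniform on these points. Let $\nu''$ be uniform on the $z_j$. Define

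$$\nu=\Big(1-2\varepsilon-\frac\varepsilon\ell\Big)\nu^0+\varepsilon\mu_h+\varepsilon\nu'+\frac\varepsilon\ell\nu''.$$

The first statement holds by construction.

*The good event.* With probability at least $1-\varepsilon$, all inputs lie in $F\cup L$, so that $y_i=g(x_i)$. For large $\ell$, comparison with $g$ then shows that every $f=f_D^\lambda$ with $\lambda\le\lambda_\ell$ satisfies

$$\|f\|\le\|g\|\le r_\ell:=\frac{2\varepsilon\|u\|}h,\qquad I^D_{\rm emp}[f]\le\lambda_\ell\|g\|^2=o(1).\tag{13}$$

Here and below, $o(1)$ denotes a deterministic quantity tending to zero along $\mathcal L$.

If $p>1$, fix $M\ge1$ with $AM^{1-p}\le\varepsilon^2/128$. If $p=1$, put $M=16$. Since $r_\ell=O(\ell^{1/p})$, Lemma 4.1 and Markov's inequality give $\Delta_\ell\le o(1)$ with probability at least $1-\varepsilon$. If $p=1$ we also require (10), with $\eta=\varepsilon$. All these events hold together with probability at least $1-3\varepsilon$.

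On their intersection, suppose that some $f$ satisfying (13) has $\int|f|^pd\nu\le A$. We derive a contradiction.

*The function $f$ fits the layer.* We have $I[\pi_Mf]\le I^D_{\rm emp}[f]+\Delta_\ell\le o(1)$. By (V4), $\int|\pi_Mf-\phi|\,d\nu\le o(1)$. Hence

$$\varepsilon\int|f-g|\,d\mu_h\le o(1)+\int_{L\cap\{|f|>M\}}|f|\,d\nu.$$

If $p>1$, the last integral is at most $AM^{1-p}\le\varepsilon^2/128$.

If $p=1$, each atom of $\nu'$ has $\nu$-mass at least $\varepsilon/\sqrt\ell$, and so

$$\sup_L|f|\le A\sqrt\ell/\varepsilon+\gamma_\ell r_\ell=o(\ell).$$

By (10), (V2) and (13), the last integral is then at most $CI^D_{\rm emp}[f]+\ell^{-1}O(\ell^q)\,o(\ell^{1-q})$, which tends to zero.

In both cases, for large $\ell$,

$$\int|f-g|\,d\mu_h\le\varepsilon/64.\tag{14}$$

*The function $f$ is large at some $z_j$.* By (5), $h\langle g,w_h\rangle\ge\varepsilon/16-o(1)$. By (5) and (14), $h|\langle f-g,w_h\rangle|\le\varepsilon/64$. By (13) and the choice of $\tilde w$, $h|\langle f,w_h-\tilde w\rangle|\le\varepsilon/64+o(1)$. Thus, for large $\ell$,

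$$h\sum_ja_jf(z_j)=h\langle f,\tilde w\rangle\ge\varepsilon/64.$$

Some $z_j$ therefore has $|f(z_j)|\ge\varepsilon/(64ah)$, and

$$\int|f|^p\,d\nu\ge\frac\varepsilon{m\ell}\Big(\frac\varepsilon{64ah}\Big)^p=\frac\varepsilon m\Big(\frac\varepsilon{64a\theta}\Big)^p>A.$$

This is the required contradiction. □

*Proof of Theorem 4.2.* Start from a point mass $\nu^0$, the function $\phi^0=0$ and $\varepsilon_1=1/10$. At step $k$, apply Lemma 4.3 to $(\nu^{k-1},\phi^{k-1})$ with $\varepsilon=\varepsilon_k$ and $A=k$. This gives a sample size $\ell_k$, larger than the previous ones, and a pair $(\nu^k,\phi^k)$. Then put $\varepsilon_{k+1}=\varepsilon_k/(10\ell_k)$. Since $\sum_k2\varepsilon_k<1$, the lemma applies at every step.

The functions $\phi^k$ converge uniformly to some $\phi$ with $\|\phi\|_\infty\le1$, and the measures $\nu^k$ converge in total variation to some $\nu$. The supports increase, so $\phi=\phi^k$ on the support of $\nu^k$. Moreover,

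$$\nu\ge\Big(1-3\sum_{j>k}\varepsilon_j\Big)\nu^k\ge\Big(1-\frac{\varepsilon_k}{\ell_k}\Big)\nu^k.$$

Consequently, the law of $\ell_k$ examples from $(\nu,\phi)$ dominates $1-\varepsilon_k$ times their law under $(\nu^k,\phi^k)$. With probability at least $1-4\varepsilon_k$ we thus have $\int|f_D^\lambda|^pd\nu\ge k/2$ for all $\lambda\le\lambda_{\ell_k}$. By (V2), $I[f_D^\lambda]\ge(k/2-2^p)/C$ on this event. Finally, $I_{\mathcal H}=0$ because $\phi$ is continuous. □

*Proof of necessity in Theorem 4.1.* The second condition is necessary by Theorem 4.2.

If $\lambda_\ell\not\to0$, then (3) bounds $\|f_D^{\lambda_\ell}\|$ along a subsequence by a constant $r$ independent of $\rho$. The space $X$ is infinite, since a function carrying a double layer takes infinitely many values. So there are $x\ne x'$ with $r\|K_x-K_{x'}\|\le1$. Let $\rho$ be uniform on $(x,1)$ and $(x',-1)$. Then $I_{\mathcal H}=0$, whereas every $f$ with $\|f\|\le r$ misses one of the two outputs by at least $1/2$. □

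**Remark 4.2.** The algorithm enters Lemma 4.3 only through (13). Theorem 4.2 therefore holds for minimum norm interpolation. For the square loss it also holds for gradient descent from zero with a fixed step $c\le\kappa^{-2}$, stopped at times $t_\ell$ with $\limsup t_\ell/\ell=\infty$. Indeed, if $y_i=g(x_i)$ and $T_{\mathbf x}=\frac1\ell\sum_i\langle\cdot,K_{x_i}\rangle K_{x_i}$, the iterate $g-(1-cT_{\mathbf x})^{t_\ell}g$ satisfies (13) with $\lambda_\ell=1/(ct_\ell)$.

## 5. Conclusions

In dimension at least three, the worst-case analysis proposed in [6] has the same outcome for every continuous universal kernel. The sample error has order $(\lambda\ell)^{-1/2}$, and the universally consistent rules are those for which $\lambda_\ell\to0$ and $\ell\lambda_\ell$ stays bounded away from zero. For other losses the threshold moves to $\ell^{-2/p}$. A consistency theorem that goes below it must restrict the distribution or modify the estimator, for instance by clipping.

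We have not determined the admissible range for $p<2$ when (9) fails, nor for rough kernels in dimensions one and two.

## Appendix A. Dimensions One and Two

The next result shows that three cannot be replaced by two in Theorem 4.1, and that the exponent $3/2$ in Theorem 3.1 cannot be lowered. We use the theorem of Bourdaud and Meyer [1] that $\||u|\|_{H^s}\le C\|u\|_{H^s}$ on $\mathbb R^d$ for $0<s<3/2$. It passes to a cube by restriction.

**Theorem A.1.** *Let $\mathcal H=H^s([0,1]^d)$, with an equivalent norm, where $d/2<s<3/2$. Let $V$ have order $p>d/s$. Then some rule with $\ell\lambda_\ell^{p/2}\to0$ is universally consistent.*

*Proof.* Define

$$\Omega(\lambda)=\sup_{\lambda'\le\lambda}\ \sup_D\sqrt{\lambda'}\,\|f_D^{\lambda'}\|_\infty,$$

where $D$ ranges over training sets of all sizes. We first show that $\Omega(\lambda)\to0$ as $\lambda\to0$.

Otherwise there are solutions $f_n$ with parameters $\lambda_n\to0$ such that $u_n=\sqrt{\lambda_n}f_n$ stays away from zero in the uniform norm. By (3), a subsequence converges weakly in $\mathcal H$, hence uniformly, to some $u\ne0$.

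For $0<\varepsilon<1$ put

$$g_\varepsilon=u+\tfrac12\big(|u-\varepsilon|-|u+\varepsilon|\big).$$

This function vanishes where $|u|\le\varepsilon$ and has the sign of $u$ elsewhere. By [1], the functions $g_\varepsilon$ are bounded in $\mathcal H$. They converge uniformly to $u$ as $\varepsilon\to0$, and therefore also weakly.

Fix $\varepsilon$ and let $n$ be large. Wherever $g_\varepsilon\ne0$, the function $f_n$ has the sign of $g_\varepsilon$ and $|f_n|>1$. Replacing $f_n$ by $f_n-tg_\varepsilon$, with $t>0$ small, thus does not increase the empirical risk. By minimality it cannot decrease the norm, so $\langle u_n,g_\varepsilon\rangle\le0$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\|u\|^2\le0$, a contradiction.

Now (9) holds with $q=d/s$. Take $\lambda_\ell=(c_\ell/\ell)^{2/p}$, where $c_\ell\in(0,1]$ tends to zero so slowly that

$$\lambda_\ell^{-q/2}=o(\ell),\qquad\Omega(\ell^{-2/p})^{p-q}=o(c_\ell).$$

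By the first condition Lemma 4.1 applies, so the consequences of (11), including (12), remain valid. By the second, the last term of (10), for $f=f_D^{\lambda_\ell}$ and $L=X$, is at most $C_\eta\Omega(\ell^{-2/p})^{p-q}/c_\ell\to0$. The argument of Section 4.2 then gives consistency. □
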